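# The Strength and Separation of Rotated Knapsack Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Souli showed how to convert knapsack inequalities into valid inequalities for the fixed-charge polytope, called *rotated knapsack inequalities* (RKIs). We determine their worst-case strength for the problem of meeting a demand from capacitated arcs with non-negative fixed and unit costs. Together with the flow cover inequalities, they have integrality gap exactly 4/3. To our knowledge, the best earlier guarantee for an explicit family of cuts was 2. We also settle the complexity of exact separation of RKIs. It is $\Sigma_2^p$-complete, and it remains NP-hard when the demand and capacities are polynomially bounded.

**Keywords:** fixed-charge polytope; cutting planes; integrality gap; computational complexity

## 1 Introduction

Many cutting planes for mixed 0-1 programs come from the *fixed-charge* polytope $P$. Given a set of arcs $N=\{1,\dots,n\}$ and positive integers $d,u_1,\dots,u_n$, this is the convex hull of the points $(x,y)\in\mathbb R^n_+\times\{0,1\}^n$ with

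$$x(N)\le d,\qquad x_j\le u_jy_j\quad(j\in N). \tag{1}$$

We write $v(S)$ for $\sum_{j\in S}v_j$, and $v^+$ for $\max\{v,0\}$. The basic optimisation problem associated with $P$ is

$$z^*=\min\{c^Tx+f^Ty:\ (x,y)\in P,\ x(N)=d\}, \tag{2}$$

where $c,f\ge0$ and $u(N)\ge d$. It is also known as single-demand facility location. Its LP relaxation replaces $P$ by (1), $x\ge0$ and $0\le y\le1$.

Letchford & Souli [12] gave a procedure that turns knapsack inequalities into valid inequalities for $P$, the RKIs. Two questions govern the value of this idea. The first is how close one can get to $P$ by using knapsack inequalities in this way. The second, raised in [12], is how to find violated RKIs.

We answer the first question for problem (2). The RKIs and the flow cover inequalities always raise the LP bound to at least $\frac34z^*$, and the constant is best possible. The difficulty lies in the unit costs: an RKI gives the same coefficient to every flow that it involves, whereas the $c_j$ may take $n$ values of very different magnitudes.

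For the second question, we show that deciding whether a point violates an RKI is $\Sigma_2^p$-complete. Unless the polynomial hierarchy collapses, it is therefore harder to separate the RKIs than to separate over $P$ itself.

Section 2 recalls earlier work. Section 3 deals with strength, and Section 4 with separation. Some open problems are given in Section 5.

## 2 Literature Review

We cover valid inequalities, integrality gaps and separation in turn.

### 2.1 Valid inequalities

A set $F\subseteq N$ is a *flow cover* if $\lambda=u(F)-d$ is positive. Padberg *et al.* [14] introduced the *flow cover* inequality

$$x(F)\le d-\sum_{j\in F}(u_j-\lambda)^+(1-y_j). \tag{3}$$

Lifted versions appear in [10], and Marchand & Wolsey [13] studied the knapsack set obtained by aggregating the continuous variables.

The RKIs [12] are defined as follows. Let $F$ be a flow cover. Let $\alpha^T\bar y\le\beta$ be a supporting inequality for $\mathrm{conv}\{\bar y\in\{0,1\}^F:\sum_{j\in F}u_j\bar y_j\le\lambda\}$, with $\alpha\in\mathbb Z_+^F$ and $\beta$ a positive integer. Put $\beta^*=\alpha(F)-\beta$. When $\beta^*>0$, the associated RKI is

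$$x(F)\le d+\delta\Big(\sum_{j\in F}\alpha_jy_j-\beta^*\Big),$$

with $\delta$ as large as validity permits. The case $F=N$ goes back to [14].

### 2.2 Integrality gaps

We measure strength by the worst-case ratio of $z^*$ to the LP bound, in the manner of Goemans [7]. Without cuts, this ratio is unbounded. Building on Carr *et al.* [4], Carnes & Shmoys [3] proved a ratio of 2 for the inequalities

$$x(N\setminus F)+\sum_{j\in F\setminus A}\min\{u_j,d-u(A)\}\,y_j\ge d-u(A)\qquad(A\subseteq F,\ u(A)<d).$$

This ratio is tight for that family. Bazzi *et al.* [1] obtained $2+\varepsilon$ with an extended formulation of quasi-polynomial size. Bienstock & McClosky [2] took a different route, tightening knapsack and certain fixed-charge sets with disjunctive extended formulations. Problem (2) itself has a fully polynomial approximation scheme, being a special case of capacitated lot-sizing [15].

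### 2.3 Separation

Separation is NP-complete for cover inequalities [11] and for several other families of knapsack inequalities [6]. Testing membership in a knapsack polytope is also NP-complete [5].

Membership in $P$ is in NP, by Carathéodory's theorem. Moreover, one can optimise over $P$ by dynamic programming, and hence separate over it in pseudo-polynomial time [8].

## 3 Strength of the RKIs

Subsection 3.1 identifies the inequalities that the RKIs imply. Subsection 3.2 states the main theorem and sets up its proof, which occupies Subsections 3.3 to 3.6.

### 3.1 Unit inequalities

Call $S\subseteq N$ *sufficient* if $u(S)\ge d$. A *unit inequality* is a valid inequality for $P$ of the form

$$x(F)\le a_0+\sum_{j\in F}a_jy_j. \tag{4}$$

Validity means that $\min\{d,u(S)\}\le a_0+a(S)$ for all $S\subseteq F$. We call $S$ *tight* if equality holds.

**Lemma 1** *A rational unit inequality with $a_j\ge0$ for $j\in F$ is an RKI if and only if it has a sufficient tight set $S_1$ with $a(S_1)<a(F)$, and an insufficient tight set $S_2$.*

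**Proof.** For an RKI, $S_1$ exists because the knapsack inequality is supporting and $\beta>0$, and $S_2$ exists because $\delta$ is maximal.

Conversely, $S_1\ne F$, so $F$ is a flow cover. Every sufficient $S\subseteq F$ has $a(S)\ge d-a_0=a(S_1)$. Choose $\delta>0$ so that $\alpha=a/\delta$ is integral, and put $\beta^*=\alpha(S_1)$. Since $S_2$ is tight and $\alpha(S_2)<\beta^*$, the value $\delta$ is maximal. $\square$

**Lemma 2** *Every unit inequality for $F$ is implied by (1), the bounds on the variables and, if $F$ is a flow cover, inequality (3) and the RKIs for $F$.*

**Proof.** It is enough to treat the affine pieces of the concave envelope of $S\mapsto\min\{d,u(S)\}$ on $[0,1]^F$. Such a piece is rational and has $|F|+1$ affinely independent tight sets. For each $j$, one of these omits $j$, which gives $a_j\ge0$.

If all tight sets are sufficient, the inequality is $x(F)\le d$. If none is, it is $x(F)\le\sum_{j\in F}u_jy_j$. Otherwise, by Lemma 1, it is an RKI unless $a_0+a(F)=d$. In that last case it reads $x(F)\le d-\sum_{j\in F}a_j(1-y_j)$, and validity at $F\setminus\{j\}$ gives $a_j\le(u_j-\lambda)^+$. It then follows from (3) if $\lambda>0$, and from (1) if $\lambda=0$. $\square$

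### 3.2 The main theorem

For $t\ge0$, let $F_t=\{j\in N:c_j\le t\}$.

**Theorem 1** *Consider problem (2), with $c,f\ge0$ and $u(N)\ge d$.*

*(a) Adding the flow cover inequalities and the RKIs to the LP relaxation gives a bound of at least $\frac34z^*$. It suffices to use the sets $F=F_t$, of which at most $n$ are non-empty.*

*(b) For rational data and any $\varepsilon>0$, one can compute $O(n)$ unit inequalities that give a bound of at least $(\frac34-\varepsilon)z^*$, in time polynomial in the input length and $1/\varepsilon$.*

*(c) The constant $\frac34$ cannot be increased, even if $n=3$ and all unit inequalities are added.*

We prove (a) by dual ascent. As in [3], we regard $t$ as time, and say that arc $j$ is *released* at time $c_j$. Define

$$\Delta_t(S)=(d-u(S\cap F_t))^+,\qquad C_\tau(S)=f(S)+\int_0^\tau\Delta_t(S)\,dt.$$

If $S\subseteq F_\tau$ is sufficient, then $C_\tau(S)$ is the cost of opening $S$ and filling its arcs in order of unit cost. Hence $C_\tau(S)\ge z^*$. We may assume that $z^*>0$, and we scale the costs so that $z^*=4$. The construction will use only $z^*\ge4$.

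At each time $t$ we select a unit inequality

$$\sum_{j\in F_t}a^t_jy_j+d-x(F_t)\ge b_t, \tag{5}$$

and we put $a^t_j=0$ for $j\notin F_t$. The selection changes finitely often. At time $\tau$, let

$$W=\int_0^\tau b_t\,dt,\qquad \rho=3-W,\qquad g_j=f_j-\int_0^\tau a_j^t\,dt.$$

*Our aim is to reach $W=3$ while keeping $g\ge0$.* When $x(N)=d$, we have $\int_0^\tau(d-x(F_t))\,dt\le c^Tx$. So integrating (5) will give $c^Tx+f^Ty\ge3$, and (a) will follow from Lemma 2.

Some released arcs with $g_j=0$ will be *absorbed*, after which their coefficients are zero. Let $A_t$ be the set of absorbed arcs, and let $D_t=d-u(A_t)$. The other released arcs are *active*. To show that (5) is valid, it suffices to check that

$$a^t(Z)+(D_t-u(Z))^+\ge b_t\quad\text{for every set $Z$ of active arcs.} \tag{6}$$

A subscript $t$ refers to values after the updates made at time $t$. In statements about a given time $\tau$, the symbols $A$ and $D$ denote the values just before $\tau$.

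Finally, define the *slack* and the *excess* of a set $S$ by

$$\sigma_t(S)=a^t(S)+\Delta_t(S)-b_t\ge0,\qquad E(S)=\int_0^\tau\sigma_t(S)\,dt.$$

Then

$$C_\tau(S)=W+g(S)+E(S), \tag{7}$$

and consequently

$$g(S)\ge\rho+1-E(S)\quad\text{for every sufficient }S\subseteq F_\tau. \tag{8}$$

There are three phases. The first two reach $W=2$ while keeping $g(S)\ge\rho$ for all sufficient sets of released arcs. The third uses the remaining values $g_j$ as the coefficients of a knapsack inequality.

### 3.3 The first phase

This phase is the algorithm of [3], stopped early. We set $b_t=D_t$ and $a_j^t=\min\{u_j,D_t\}$ for active $j$, which satisfies (6). An active arc is absorbed as soon as $g_j=0$.

The phase ends at the first time $\tau_1$ at which either $W=2$, or some sufficient $S\subseteq F_{\tau_1}$ has $g(S)\le\rho$. This test is made before any absorption at that time. Thus $D_t\ge1$ throughout, and $0<\tau_1<\infty$.

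**Lemma 3** *At time $\tau_1$, the following hold.*

*(i) $E(A\cup Z)=0$ for every $Z\subseteq F_{\tau_1}\setminus A$ with $u(Z)<D$.*

*(ii) Every sufficient $S\subseteq F_{\tau_1}$ has $g(S)\ge\rho$.*

*(iii) If $W<2$, there are two arcs $i,j\in F_{\tau_1}\setminus A$ with $g_i+g_j=\rho$ and $u_i+u_j>3D/2$. Both have capacity strictly between $1/\tau_1$ and $D$.*

**Proof.** Suppose that each arc of $Z\subseteq F_{\tau_1}\setminus A$ has capacity below $D$. At any $t<\tau_1$, the active arcs of $A\cup Z$ have $a_j^t=u_j$, and their total capacity is at most $D_t-D+u(Z)$. Hence

$$E(A\cup Z)\le\tau_1(u(Z)-D)^+, \tag{9}$$

which gives (i).

For (ii), take a minimal $Z\subseteq S\setminus A$ with $u(Z)\ge D$. If $Z$ contains an arc released at $\tau_1$, then that arc does not affect the excess, so (i) and (8) give $g(Z)\ge\rho+1$. Otherwise $g(Z)>\rho$ just before $\tau_1$, and $g(Z)\ge\rho$ by continuity.

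For (iii), apply the same argument to a set $S$ that ends the phase. Then $g(Z)=\rho$, and all arcs of $Z$ were released before $\tau_1$. If $Z$ were a single arc $j$, then $g_j-\rho$ would be constant just before $\tau_1$, and the phase would have ended earlier. So $|Z|\ge2$, and (9) applies.

Put $w=u(Z)-D$. By (8) and (9), $\tau_1w\ge1$. Since $\tau_1D\le W<2$, we get $w>D/2$. By minimality, each arc of $Z$ has capacity above $w$, and every proper subset of $Z$ has capacity below $D$. Therefore $|Z|=2$, and (iii) follows. $\square$

### 3.4 The second phase

If $W=2$ at time $\tau_1$, we skip this phase and put $\tau_2=\tau_1$. Otherwise it runs until the time $\tau_2$ at which $W=2$.

We maintain two arcs $p$ and $q$, possibly equal, with $u_p\le u_q$. Initially, $p$ is an arc of the pair in Lemma 3(iii) with the smaller value of $g$, and $q$ is an arc of that pair with the larger capacity. With $D$ at its current value, put

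$$r=D-u_p,\qquad e=\begin{cases}D-u_q&\text{if }g_p>0,\\0&\text{if }g_p=0.\end{cases}$$

Let $r_1$ and $e_1$ be the initial values. Lemma 3(iii) gives $2(r_1+e_1)<D$ initially, so

$$u_p>r_1+2e_1,\qquad u_q>2r_1+e_1. \tag{10}$$

The values $u_p$ and $u_q$ will never decrease. Thus (10) persists, and $r$ and $e$ never increase.

Each arc outside the initial set $A$ is classified once, at time $\tau_1$ or at its release, whichever is later.

- An arc of $F_{\tau_1}$ is *large* if $u_j\ge r_1$. This includes $p$ and $q$.
- An arc released later is *safe* if $u_j$ is at least the value of $r$ just before its release.
- The remaining arcs are *small*.

The inequality used is

$$b=r+e,\qquad a_p=e,\qquad a_j=\min\{u_j,r\}+\min\{(u_j-u_q)^+,e\}\quad(j\ne p\text{ active}). \tag{11}$$

It is a relative of the lifted inequalities in [10, 13]. To check (6) when $r>0$ and $0\le e\le r$, first suppose that $p\in Z$. Then $p$ contributes $e$, and the other terms contribute at least $r$. Now suppose that $p\notin Z$, and count the arcs of $Z$ with capacity at least $r$.

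- If there are two or more, the left-hand side is at least $2r\ge r+e$.
- If there is exactly one, say $j$, it is at least $a_j+(D-u_j)^+\ge r+e$.
- If there is none, it is at least $D=r+u_p\ge r+e$.

At each time in $[\tau_1,\tau_2)$, the following rules are applied until none applies.

- **R1.** If a small active arc has $g_j=0$, absorb it.
- **R2.** If $g_p>0$, and a large arc $j$ has $u_j>u_q$ and $g_p+g_j=\rho$, set $q:=j$.
- **R3.** If $q\ne p$ and $g_q=g_p$, set $p:=q$.

Each rule is applied at most $n$ times in total.

Call a large arc $j$ *regular* at time $\tau$ if

$$a_j^t=b_t-(D_t-u_j)^+\quad\text{for all }t\in[c_j,\tau).$$

This identity holds for every active arc in the first phase. In (11), it holds for $p$ and, while $g_p>0$, for every large arc with $u_j\ge u_q$. Since $u_q$ never decreases and each new $p$ is the current $q$, it follows that $p$ is always regular. While $g_p>0$, so is every large arc with $u_j\ge u_q$.

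**Lemma 4** *Let $\tau\in[\tau_1,\tau_2]$, and suppose that $r>0$ and $e\ge0$ before $\tau$. At time $\tau$, let $j$ be regular and let $Y\subseteq F_\tau\setminus A$ consist of small arcs.*

*(i) If $u_j+u(Y)<D$, then $E(A\cup Y\cup\{j\})=0$.*

*(ii) If $u_j+u(Y)\ge D$, then $g_j+g(Y)\ge\rho$.*

**Proof.** Let $S=A\cup Y\cup\{j\}$, and let $v_t$ be the total capacity of the arcs of $S\setminus\{j\}$ that are active at time $t<\tau$. All coefficients so far satisfy $a_i^t\le u_i$. For $t\ge c_j$, regularity therefore gives

$$\sigma_t(S)\le\big(v_t-(D_t-u_j)^+\big)^+.$$

Any time $t<c_j$ lies in the first phase, and there $\sigma_t(S)\le(v_t-D_t)^+$. In case (i) we have $v_t<D_t-u_j$, so all slacks vanish.

For (ii), we may assume that $Y$ is minimal. For $t<\tau_1$, put $r_t=D_t-u_p$, using the initial $p$. For $t\ge\tau_1$, let $r_t$ be the current value of $r$. We claim that $\sigma_t(S)\le r_t$.

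If $Y$ contains an arc $i$, then $S\setminus\{i\}$ has zero slack by the proof of (i). Adding $i$ raises the slack by at most $a_i^t$, which is at most $r_t$ because $i$ is small. If $Y$ is empty, then $\sigma_t(S)\le v_t\le D_t-D\le r_t$. This proves the claim.

The initial $p$ has $\tau_1u_p>1$, and $r_t\le b_t$ in the second phase. Hence

$$E(S)\le\int_0^\tau r_t\,dt\le W-1\le1,$$

and (8) gives (ii). $\square$

**Lemma 5** *The following hold throughout the second phase.*

*(i) $g_p\le\rho/2$, and $g_p+g_j\ge\rho$ for every large $j\ne p$. While $g_p>0$, also $g_p+g_q\le\rho$.*

*(ii) $r>0$, and $e>0$ while $g_p>0$.*

*(iii) Every safe arc has $g_j\ge\rho$.*

**Proof.** We use induction over the times at which something changes.

Statement (i) holds initially, by Lemma 3. Between changes, $\rho$ falls at rate $r+e$ and $g_p$ at rate $e$. Consider a large arc $j\ne p$. If $u_j\le u_q$ or $e=0$, then $a_j=r$, so $g_p+g_j-\rho$ is constant. Otherwise, R2 applies as soon as $g_p+g_j$ reaches $\rho$.

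If $q=p$ and $g_p>0$, then $g_p-\rho/2$ is constant. If $q\ne p$ and $g_p>0$, then $g_p+g_q=\rho$, so R3 applies as soon as $g_p=\rho/2$. At that moment the old and the new $p$ both have value $\rho/2$, so (i) is preserved.

For (ii), let $Y$ be the set absorbed at time $\tau$, and consider the updated $p$ and $q$. Arc $p$ is regular and $g_p+g(Y)<\rho$. So Lemma 4(ii) gives $u_p+u(Y)<D$. If $g_p>0$, the same argument applies to $q$, since $g_q\le\rho-g_p$.

For (iii), consider the release of a safe arc $j$. The set $A\cup\{p,j\}$ is sufficient. Its excess equals that of $A\cup\{p\}$, which is zero by Lemma 4(i). So (8) gives $g_j\ge\rho+1-g_p$. Lemma 3(iii) implies $W>1$, so $g_p\le\rho/2<1$, and thus $g_j\ge\rho$. This persists because $a_j\le b$. $\square$

Lemma 5 shows that the inequalities are valid and that $g$ stays non-negative. Since $b\ge1$, the time $\tau_2$ is finite.

We now record what the last phase needs. At time $\tau_2$, put $B=F_{\tau_2}\setminus A$, and let $\varphi_j$ be the value of $g_j$ for $j\in B$. Define

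$$\mathcal Z=\{Z\subseteq B:\varphi(Z)<1\},\qquad z=\max_{Z\in\mathcal Z}u(Z).$$

**Lemma 6** *Every $Z\in\mathcal Z$ satisfies at least one of the following.*

*(i) There is a set $Z'\subseteq B$ with $u(Z)\le u(Z')<D$ and $C_{\tau_2}(A\cup Z')\le2+\varphi(Z)$.*

*(ii) The second phase took place, $\varphi_q<1$, and $D-u(Z)\ge2(D-u_q)>0$.*

*In particular, $z<D$, and (i) holds whenever $z-u(Z)<D-z$.*

**Proof.** Here $\rho=1$. If the second phase was skipped, Lemma 3 and (7) give (i) with $Z'=Z$.

Otherwise, to prove (i) it suffices to find a set $Z'$, made of one regular arc and some small arcs, with $u(Z')\ge u(Z)$ and $\varphi(Z')\le\varphi(Z)$. Indeed, Lemma 4 then gives $u(Z')<D$ and $E(A\cup Z')=0$, and (7) applies.

By Lemma 5, $Z$ contains no safe arc and at most one large arc. If $\varphi_p=0$, that large arc can only be $p$, and we take $Z'=Z\cup\{p\}$. So assume that $\varphi_p>0$, and hence $\varphi_q\le1-\varphi_p<1$.

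Suppose that $Z$ contains a large arc $j$. If $j=p$ or $u_j\ge u_q$, take $Z'=Z$. Otherwise replace $j$ by $q$, which is allowed because $\varphi_j\ge1-\varphi_p\ge\varphi_q$.

It remains to treat sets $Z$ of small arcs. There are three cases.

- If $u(Z)<r$, then $D-u(Z)>u_p>2e$ by (10), so (ii) holds.
- If $r\le u(Z)\le u_q$, then Lemma 4(ii) gives $\varphi(Z)\ge1-\varphi_p\ge\varphi_q$. Take $Z'=\{q\}$.
- If $u(Z)>u_q$, take a minimal $Y\subseteq Z$ with $u(Y)\ge r$. Small arcs have capacity below $r_1$, so $u(Y)<2r_1$. By (10), $u(Z\setminus Y)>e$. Applying Lemma 4(ii) to $p$ with $Y$, and to $q$ with $Z\setminus Y$, gives $\varphi(Z)\ge2-\varphi_p-\varphi_q\ge1$. So this case cannot occur.

For the last sentence of the lemma, note that (ii) implies $z\ge u_q$, and thus $D-u(Z)\ge2(D-z)$. $\square$

### 3.5 The third phase

From now on, $A$ and $D$ keep the values they have in Lemma 6. Arcs released after $\tau_2$ are called *late*. We set

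$$b_t=\min_{Z\in\mathcal Z}\frac{D_t-u(Z)}{1-\varphi(Z)},\qquad a^t_j=\begin{cases}b_t\varphi_j&j\in B,\\ \min\{u_j,b_t\}&j\text{ late and active.}\end{cases}$$

Let $Z_t$ attain the minimum, and put $h_t=D_t-z$. Initially $h_t>0$. As long as this remains true,

$$1\le h_t\le D_t-u(Z_t)\le b_t. \tag{12}$$

Condition (6) is clear for a set that contains a late arc with $u_j\ge b_t$, or whose part in $B$ lies outside $\mathcal Z$. For any other set, let $Z$ be its part in $B$. The left-hand side of (6) is then at least $b_t\varphi(Z)+D_t-u(Z)\ge b_t$.

Arcs of $B$ are never absorbed. They have $g_j=(3-W)\varphi_j$, which is non-negative up to $W=3$. Late arcs are absorbed one at a time when $g_j=0$. The next lemma shows that this keeps $h_t$ positive until $W=3$, and so it completes the proof of Theorem 1(a).

**Lemma 7** *While $W<3$, no active late arc $\ell$ has $g_\ell=0$ and $u_\ell\ge h_t$.*

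**Proof.** Suppose that this first happens at time $T$. A subscript $T$ will refer to the absorptions made up to that moment. Let $t^*$ be the first time in $[c_\ell,T]$ with $h_{t^*}\le u_\ell$.

Call $Z\in\mathcal Z$ *usable* if it satisfies Lemma 6(i) and $u(Z)+u_\ell\ge D_{t^*}$. Any $Z\in\mathcal Z$ with $u(Z)=z$ is usable. For a usable $Z$, with $Z'$ as in Lemma 6, the set

$$S=A_{t^*}\cup Z'\cup\{\ell\}\subseteq F_{t^*}$$

is sufficient. Let $\kappa_t$ be the sum of $\Delta_t(S)$ and the coefficients $a_j^t$ of the late arcs in $S$. All those arcs have $g_j=0$ at time $T$, so

$$4\le C_T(S)\le2+\varphi(Z)+\int_{\tau_2}^T\kappa_t\,dt. \tag{13}$$

We will contradict (13), using $\int_{\tau_2}^Tb_t\,dt<1$.

For $t\ge t^*$ we have $\kappa_t=a_\ell^t\le b_t$. For $t<t^*$, let $v_t$ be the total capacity of the active late arcs in $S$. Then

$$\kappa_t\le v_t+(D_t-u(Z)-v_t)^+=\max\{v_t,\,D_t-u(Z)\}. \tag{14}$$

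*Case 1: $t^*=c_\ell$.* Take $Z$ with $u(Z)=z$. For $t<t^*$ we have $v_t\le D_t-D_{t^*}<h_t$, so $\kappa_t\le h_t\le b_t$. The right-hand side of (13) is then below 4.

*Case 2: $t^*>c_\ell$.* For $t<t^*$ we have $u_\ell<h_t$. By (14), every usable $Z$ has

$$\kappa_t\le\mu_t:=D_t-D_{t^*}+u_\ell<2h_t.$$

Call a time $t\in[\tau_2,t^*)$ *bad* if $\mu_t>b_t$. If no time is bad, we finish as in Case 1.

At a bad time, (12) gives $D_t-u(Z_t)<\mu_t<2h_t$. The first inequality says that $u(Z_t)+u_\ell>D_{t^*}$. The two together give $z-u(Z_t)<h_t\le D-z$. So $Z_t$ is usable, by Lemma 6. Moreover,

$$b_t<\mu_t<2h_t\le2(1-\varphi(Z_t))\,b_t.$$

Among the sets $Z_t$ for bad times $t$, choose $Z$ with $\varphi(Z)$ least. Then $2(1-\varphi(Z))>1$, and $\kappa_t\le2(1-\varphi(Z))b_t$ at all times in $[\tau_2,T)$. The right-hand side of (13) is therefore less than

$$2+\varphi(Z)+2(1-\varphi(Z))\le4.\qquad\square$$

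### 3.6 Running time and tightness

For Theorem 1(b), use the approximation scheme of [15] to scale the costs so that $4\le z^*\le4+\varepsilon$. The procedure changes its inequality $O(n)$ times. By Lemma 3(iii), the stopping test of the first phase need only examine sets consisting of $A$ and two further arcs. The second phase is explicit.

Before the third phase, round each $\varphi_j$ up to a multiple of $1/\lceil n/\varepsilon\rceil$, leaving $\varphi_q$ unchanged if the second phase took place. Lemma 6 remains true for the rounded values. Dynamic programming finds the largest $u(Z)$ for each possible value of $\varphi(Z)<1$, and this determines $b_t$.

The rounding exceeds the fixed charges by at most $\varepsilon$ in total. Since $y\le1$, the bound is at least $3-\varepsilon\ge(\frac34-\varepsilon)z^*$. Each change time solves one linear equation whose rates have polynomial encoding length, so all numbers keep polynomial length. This proves (b).

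Part (c) follows from the next example.

**Example 1:** Let $d\ge2$, $u=(d-1,d-1,d)$, $f=(1,1,1)$ and $c=(0,0,1/d)$. Then $z^*=2$. The point

$$x=\left(\tfrac{d-1}2,\tfrac{d-1}2,1\right),\qquad y=\left(\tfrac12,\tfrac12,\tfrac12\right)$$

has cost $\frac32+\frac1d$. To see that it satisfies every unit inequality for $F$, it suffices to give a random set $S$ with marginals $y$ such that $\min\{d,u(S\cap F)\}$ has mean at least $x(F)$. For $F=\{1,2\}$, choose $\{1\}$ or $\{2,3\}$ with equal probability. For every other $F$, choose $\{1,2\}$ or $\{3\}$ with equal probability. As $d$ grows, the ratio of the cost of this point to $z^*$ tends to $\frac34$. $\square$

Theorem 1(a) also has a form that does not mention costs.

**Corollary 1** *If $(x,y)$ is feasible for the LP relaxation of (2) and satisfies all flow cover inequalities and RKIs, then there is a point $(x',y')\in P$ with $x'(N)=d$ and $(x',y')\le\frac43(x,y)$.*

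**Proof.** Otherwise, a hyperplane with non-negative normal $(c,f)$ separates $\frac43(x,y)$ from the dominant of the feasible region of (2). This contradicts Theorem 1(a). $\square$

## 4 Separation of the RKIs

In Theorem 1, the costs dictate which sets $F$ to use. A separation algorithm has to choose $F$ for itself, and this turns out to be very hard.

**Theorem 2** *Given $d$, $u$ and a rational point $(x^*,y^*)$ that satisfies (1) and the bounds on the variables, it is $\Sigma_2^p$-complete to decide whether the point violates an RKI. The problem is NP-hard even when $d$ and the $u_j$ are bounded by a polynomial in $n$.*

**Proof.** *Membership in $\Sigma_2^p$.* Fix $F$, $S_1$ and $S_2$ as in Lemma 1. The violated RKIs are the rational solutions $(a_0,a)$ of a system of linear equations and weak and strict inequalities, each of polynomial encoding length. If there is a solution, there is one of polynomial length. We guess it together with the three sets, and check validity for all $S\subseteq F$.

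*The source problem.* We are given positive integers $q_1,\dots,q_m$ and $Q$, positive integer weights $w_j$, and a threshold $k$ between 1 and the total weight. The question is whether some index set $J$ with $w(J)\ge k$ has no subset $T$ with $q(T)=Q$. This is subset sum interdiction. Grüne & Wulf [9] showed that it is $\Sigma_2^p$-complete, even with unit weights.

The problem is also NP-hard with polynomially bounded data. Take a graph on $\{1,\dots,\nu\}$, and put $R=25\nu^3$ and $\gamma_v=v+2\nu v^2$. Give vertex $v$ the number $R+\gamma_v$ and weight 1. Give edge $vv'$ the number $3R-\gamma_v-\gamma_{v'}$ and weight $\nu+1$. Put $Q=5R$.

A subset with sum $Q$ must consist of one edge and two vertices. These vertices are the ends of the edge, since $\gamma_v+\gamma_{v'}$ determines $\{v,v'\}$. If $k$ is the total edge weight plus $k_0\ge1$, the answer is therefore yes exactly when the graph has a stable set of size $k_0$.

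*The main arcs.* To *force* a new index means to give it weight one more than the current total weight, and to add its weight to $k$. Every set that meets the threshold must then contain it.

Let $H=2^L$ be the least power of two with $H/2-1>Q+\sum_jq_j$. Add a forced number $H/2-1-Q$, and replace $Q$ by $H/2-1$. This does not change the answer. Now give each index $j$ an arc of capacity $u_j=2q_j\le H-2$. Put

$$s=L+2,\qquad d=sH+1,$$

and add a forced arc 0 of capacity $u_0=d-H+2$. Let $M$ be the set of all these arcs. Both $d$ and $u_0$ are odd, and the other capacities are even. So the answer is yes exactly when some $J\subseteq M$ with $w(J)\ge k$ has no subset of capacity $d$.

*The auxiliary arcs.* We add a set $G$ of arcs whose purpose is to fix the coefficients of any violated inequality. Chen & Zhu [5] use a Fibonacci-type sequence for a similar purpose. There are $s$ arcs of each type $i=0,\dots,L$. Type 0 has capacity $H$, and type $i\ge1$ has capacity $H+2^i$.

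Describe a subset of $G$ by its vector of type counts, with unit vectors $\mathbf e_0,\dots,\mathbf e_L$. The *light patterns* are

$$\mathbf n^0=s\,\mathbf e_0,\qquad \mathbf n^i=i\,\mathbf e_0+\mathbf e_i+\sum_{l=i}^{L-1}\mathbf e_l\quad(1\le i\le L).$$

Each has capacity $d-1$. The *heavy patterns* are the vectors $\mathbf n^i-\mathbf e_0+\mathbf e_1$ for $0\le i\le L$. Each has capacity $d+1$.

The differences between patterns include $\mathbf e_1-\mathbf e_0$, the vectors $2\mathbf e_i-\mathbf e_{i+1}-\mathbf e_0$ for $1\le i<L$, and $2\mathbf e_0-\mathbf e_L$. These span $\mathbb R^{L+1}$. So the average of the $2L+2$ patterns lies in the interior of their convex hull. By Cramer's rule, its distance from the boundary is at least $2^{-\mathrm{poly}(L)}$.

For $F\subseteq G\cup M$, put

$$\psi_F(y)=\frac{d-1}2+\sum_{j\in F}\lfloor u_j/2\rfloor y_j.$$

Evaluate $\psi_F$ at the incidence vector of $S\subseteq F$. By parity, it is at least $\min\{d,u(S)\}$ whenever $u(S)\ne d$, with equality when $u(S)\in\{d-1,d+1,d+2\}$. When $u(S)=d$, it equals $d-1$.

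*The point.* Choose a pattern uniformly at random, and then a uniformly random set $S^\circ\subseteq G$ with those counts. Send flow $u_j\min\{1,d/u(S^\circ)\}$ along each arc $j\in S^\circ$. Let $(x^\circ,y^\circ)$ be the mean of the resulting solution, so that $x^\circ(G)=d-\frac12=\psi_G(y^\circ)$.

Let $\eta=1/w(M)$, and let $\theta>0$ be small. All requirements on $\theta$ below are met by a number of polynomial encoding length, computable in polynomial time. For $j\in M$, put

$$y_j^*=\theta,\qquad x_j^*=\theta(\lfloor u_j/2\rfloor+\eta w_j).$$

On $G$, put $y^*=y^\circ$, and obtain $x^*$ by scaling $x^\circ$ down so that its total falls by $\theta\eta(k-1)$. For small $\theta$, this point satisfies (1) and the bounds. If $F=G\cup J$ with $J\subseteq M$, then

$$x^*(F)=\psi_F(y^*)+\theta\eta\,(w(J)-k+1). \tag{15}$$

*Yes instances.* Let $J$ be a solution, and let $F=G\cup J$. A subset of $F$ of capacity $d$ would contain arc 0. It could contain no auxiliary arc, because $d-u_0<H$. So no such subset exists, and $x(F)\le\psi_F(y)$ is valid. The heavy and light patterns give tight sets, so this inequality is an RKI by Lemma 1. By (15), it is violated.

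*No instances.* We show that no unit inequality is violated. As in Example 1, for each $F$ we give a random set $S$ with marginals $y^*$ on $F$, such that $\min\{d,u(S\cap F)\}$ has mean at least $x^*(F)$.

First suppose that $F\cap G=\emptyset$. Choose each singleton in $F$ with probability $\theta$, and otherwise the empty set. The mean is $\theta u(F)\ge x^*(F)$.

Next suppose that $F$ contains some but not all of $G$. Use $S^\circ$, adding the arcs of $M$ independently. There are two auxiliary arcs, one of them of type 1, of which exactly one lies in $F$. With probability at least $1/((2L+2)s^2)$, the set $S^\circ$ is heavy and contains both. In that event, $\min\{d,u(S^\circ\cap F)\}$ exceeds the flow sent along $F$ by at least $1/(d+1)$. In no event is it smaller than that flow. For small $\theta$, the expected gain exceeds $x^*(M)\le\theta|M|d$.

Finally, suppose that $F=G\cup J$. For each $j\in J$, form a set $S_j$ by adding auxiliary arcs to $j$ as follows.

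- For $j=0$, add one arc of type 0. This gives capacity $d+2$.
- For $j\ne0$, add one arc of each type in the binary expansion of $H-u_j$, and pad with type 0 up to $s-1$ auxiliary arcs. This gives capacity $d-1$.

Choose each $S_j$ with probability $\theta$, and distribute the remaining probability over the patterns. Arcs of each type are always chosen uniformly at random. Since the average pattern is an interior point, for small $\theta$ this can be done so that the marginals on $G$ are $y^\circ$.

The mean is then $\psi_F(y^*)$. By (15), this suffices if $w(J)<k$. If $w(J)\ge k$, then $J$ has a subset $T$ of capacity $d$. Use $T$, with probability $\theta$, in place of the sets $S_j$ for $j\in T$, and adjust the patterns as before. The mean becomes $\psi_F(y^*)+\theta$, which is at least $x^*(F)$ by (15).

In the whole construction, $d$ and the capacities are polynomial in the numbers of the source instance. This proves the last statement of the theorem. $\square$

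## 5 Concluding Remarks

For problem (2) with non-negative costs, knapsack inequalities and flow covers recover three quarters of the optimal cost in the worst case. Any better guarantee requires inequalities that are not of the form (4).

Exact separation of RKIs cannot be done in polynomial time, even with an integer programming solver as an oracle, unless the polynomial hierarchy collapses. Nor can it be done in pseudo-polynomial time, unless P = NP. Theorem 1 suggests a practical alternative: sort the arcs by unit cost and take $F$ to be an initial segment. This loses nothing in the worst case.

We have not treated single-node flow polytopes with outgoing arcs or positive lower bounds. It would be interesting to know the gap in that setting. Another open problem is to find the gap for (2) when inequalities may use two different non-zero flow coefficients.
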